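# A Simple Robust Worst Case for the Recursive Algorithm for Parity Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benerecetti, Dell'Erba, and Mogavero showed that memoization, SCC decomposition, and dominion decomposition do not make the McNaughton–Zielonka algorithm polynomial, even in combination. We give a short proof of their lower bounds, using a single family of games made of independent gadgets attached to a common hub. The bounds also improve. With memoization and SCC decomposition at every call, the algorithm visits $\Omega(2^{n/5})$ distinct subgames of a game with $n$ positions. If every call also searches for a dominion of at most $\lceil\sqrt{2n}\,\rceil$ positions, it still visits $\Omega(2^{\sqrt{n/2}})$ distinct subgames in the worst case, however that search is implemented.

## 1 Introduction

Parity games are infinite two-player games on finite graphs. They underlie the model checking of the modal $\mu$-calculus and the theory of automata on infinite trees [6]. One of the oldest methods for solving them is the *Recursive algorithm* of Zielonka [15], derived from work of McNaughton [12], which reduces a game to at most two smaller ones. The *Dominion Decomposition* algorithm [11] and the *Big Step* algorithm [14] improve its upper bound by looking for small winning sets before each recursive step. In practice, it is often combined with a decomposition into strongly connected components (SCCs) [8].

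Friedmann [7] proved the first exponential lower bound for the Recursive algorithm. Gazda and Willemse [9] raised it to $\Omega(2^{n/3})$ on games with $n$ positions, also in the presence of SCC decomposition. Such bounds count calls, and the calls may repeat the same subgames. Indeed, Benerecetti, Dell'Erba, and Mogavero [1] observed that memoization solves Friedmann's games in polynomial time, and they constructed games that withstand it. A journal version of their work is [2]; our comparisons are with the text of [1]. Later, van Dijk [5] gave games of quadratic size that are hard for several attractor-based algorithms, with experimental evidence and proof sketches.

The argument of [1] starts from a chain of interacting gadgets. It describes the recursion by a seven-part invariant, formulated for a whole class of extensions of that chain, and then shows that the subgames encountered are distinct. Quadratically many further positions are added to keep these subgames strongly connected, and a separate analysis bounds the size of their dominions.

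We reprove the three lower bounds of [1] with different games. The table lists the worst-case results. Our bounds all count distinct subgames, so they also bound the running time.

| Techniques used at each call | Bound in [1] | This paper |
|---|---|---|
| memoization | $\Omega(2^{n/6})$ (Theorem 4.1) | $\Omega(2^{n/5})$ |
| memoization and SCC decomposition | $\Omega(2^{\sqrt{n/3}})$ (Theorem 5.1) | $\Omega(2^{n/5})$ |
| both, and a search for dominions of size at most $\lceil c\sqrt n\,\rceil$, for fixed $c>0$ | time $2^{\Omega(\sqrt n)}$ (Corollary 6.1, argued for $c=1$) | $\Omega(2^{\sqrt n/c})$ |

The simplification comes from the hub. No move joins two gadgets, so the relevant subgames can be written down explicitly, and the recursion is determined by three attractors and one winning region (Lemma 4.1). The hub survives in all these subgames and keeps them strongly connected at no further cost. The absence of small dominions follows by counting the moves at one position.

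Some ingredients are borrowed. From [1] we take the idea of distinguishing subgames by a position that is kept on the left branch and lost on the right one. We also take from [1] the idea of making dominions large by giving the opponent many moves. A position whose winner changes when a high priority is deleted already drives the solitaire games of Gazda and Willemse [9], who also make their initial game strongly connected by adding moves from one position.

Big Step does not use a size-bounded search in our sense, and [1] discusses it only informally. We close with a separate lower bound on its running time, assuming that its progress measures are computed by ordinary lifting.

Parity games can be solved in quasi-polynomial time [3], even by a modification of the Recursive algorithm [13], and recent preprints report polynomial-time algorithms (see [4]). Our results concern only the classical recursion and the additions just described.

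## 2 Parity Games

A *parity game* is a finite directed graph in which every vertex has a successor. Vertices are called *positions* and edges *moves*. Each position has an owner, player $0$ or player $1$, and a natural number as its *priority*. A *play* is an infinite path in which the owner of the current position chooses the next one. Player $\wp$ wins the play if the largest priority occurring infinitely often has parity $\wp$. We write $\bar\wp=1-\wp$ for the opponent.

The *winning region* of $\wp$ is the set of positions from which $\wp$ can force a win. The two winning regions partition the game [6]. A *dominion* of $\wp$ is a nonempty set $D$ such that, from every position of $D$, player $\wp$ can force a win while keeping the play in $D$. In particular, $\bar\wp$ has no move leaving $D$.

The *$\wp$-attractor* of a set $U$ is the least set $A\supseteq U$ that contains every position of $\wp$ with some move into $A$, and every position of $\bar\wp$ with all its moves into $A$. Subgames are always induced, and we identify them with their sets of positions. If $A$ is an attractor in $G$, then $G\setminus A$ is again a game.

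## 3 The Recursive Algorithm

The empty game is solved trivially. On a nonempty game $G$, the algorithm executes the following *body*.

1. Let $p$ be the largest priority in $G$, and let $\wp=p \bmod 2$. Let $A$ be the $\wp$-attractor of the positions of priority $p$.
2. Solve the *left child* $G\setminus A$ recursively. Let $W$ be the winning region of $\bar\wp$ in it, and let $B$ be the $\bar\wp$-attractor of $W$ in $G$.
3. If $B=W$, assign $W$ to $\bar\wp$ and the rest of $G$ to $\wp$.
4. Otherwise, solve the *right child* $G\setminus B$ recursively. Assign to $\wp$ its winning region in that game, and assign the rest of $G$ to $\bar\wp$.

This is the version studied in [1]. The proofs below apply unchanged if Step 3 tests $W=\emptyset$ instead.

A *variant* of the algorithm starts each call by trying some of the following shortcuts, in any order.

- **Memoization.** If an earlier call solved the same subgame, return the stored answer.
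- **SCC decomposition.** If the game is not strongly connected, solve it component by component.
- **Dominion decomposition with bound $\ell$.** Search for a dominion with at most $\ell$ positions. If one is found, remove its attractor for its winner and solve the rest.

When no shortcut applies, the variant executes the body, with the recursive calls going to the variant itself. The details of the two decompositions do not matter, provided every call returns the correct winning regions.

Call a game *irreducible* for a variant if none of the decompositions used by that variant applies to it. The next lemma is all we need to know about the shortcuts.

**Lemma 3.1.** *If a run of a variant calls a nonempty irreducible game $G$, then it also calls every child of $G$.*

*Proof.* At the first call on $G$, no answer for $G$ is stored. No decomposition applies either, so the body is executed. The left call returns the true winning regions, so the right child is called whenever it exists. ∎

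## 4 Games Resilient to Memoization

Our games consist of a hub and $k$ petals. The parameter $\ell$ is needed only for dominion decomposition. Until Section 6 the reader may take $\ell=1$, in which case a petal has five positions.

**Definition 4.1 (Flower Family).** Given integers $\ell\ge1$ and $n\ge2\ell$, put
$$k=\left\lfloor\frac{n-2\ell}{\ell+4}\right\rfloor .$$
The game $F_{n,\ell}$ consists of a *hub* $H=H_0\cup H_1$ and disjoint *petals* $P_i=\{x_i,a_i,d_i,b_i\}\cup C_i$, for $1\le i\le k$. The sets $H_1,C_1,\dots,C_k$ have $\ell$ positions each. The set $H_0$ has $n-\ell-k(\ell+4)\ge\ell$ positions, which makes $n$ positions in total. Owners, priorities, and moves are as follows, where a move to a set means a move to each of its elements.

| Position | Owner | Priority | Moves to |
|---|---|---|---|
| in $H_0$ | $0$ | $1$ | $H_1$ |
| in $H_1$ | $1$ | $1$ | all positions of player $0$ |
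| $x_i$ | $0$ | $1$ | $a_i$ and $H_1$ |
| $a_i$ | $1$ | $2i+1$ | $C_i$ |
| in $C_i$ | $0$ | $1$ | $d_i$ and $H_1$ |
| $d_i$ | $1$ | $2$ | $C_i$ and $b_i$ |
| $b_i$ | $0$ | $2i+2$ | $H_1$ |

Thus a petal has the shape
$$x_i\longrightarrow a_i\longrightarrow C_i\rightleftarrows d_i\longrightarrow b_i ,$$
and every position of player $0$ is joined to $H_1$ in both directions. We call $L_i=C_i\cup\{d_i\}$ the *loop* of the petal.

The algorithm dismantles the petals from the highest index down. Deleting $b_i$ closes the only exit of player $1$ from $L_i$, so that player $0$ wins this loop. The recursion then branches at $a_i$, and the *marker* $x_i$ records which branch was taken. The following subgames describe what is left along the way.

**Definition 4.2 (Stage Games).** For $0\le i\le k$ and $S,T\subseteq\{i+1,\dots,k\}$, let
$$G_i(S,T)=H\;\cup\;\bigcup_{j\le i}P_j\;\cup\;\{x_j: j\in S\}\;\cup\;\bigcup_{j\in T}L_j .$$
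For $i\ge1$, let $\widehat G_i(S,T)=G_i(S,T)\setminus\{b_i\}$. The subgames of these two forms are the *stage games*.

In particular, $F_{n,\ell}=G_k(\emptyset,\emptyset)$. Directly from the definition:

> (∗) Every stage game contains $H$. If it contains $a_j$, it contains $x_j$ and $C_j$. If it contains $d_j$, it contains $C_j$.

Hence every position of a stage game has at least $\ell$ moves in that game, into $H_1$, $H_0$, or some $C_j$. In particular, stage games are indeed games. We now compute their children.

**Lemma 4.1.** *Let $1\le i\le k$ and $S,T\subseteq\{i+1,\dots,k\}$.*

1. *The left child of $G_i(S,T)$ is $\widehat G_i(S,T)$.*
2. *The left child of $\widehat G_i(S,T)$ is $G_{i-1}(S\cup\{i\},\,T\cup\{i\})$.*
3. *The right child of $\widehat G_i(S,T)$ exists and is $G_{i-1}(S,\emptyset)$.*

*Proof.* (1) Markers and loops have priorities at most $2$, so the largest priority is $2i+2$, held by $b_i$ alone. The predecessors of $b_i$ are $d_i$ and the positions of $H_1$. They belong to player $1$ and can move to $C_i$ and $H_0$, respectively. So the $0$-attractor of $\{b_i\}$ is $\{b_i\}$.

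(2) Now the largest priority is $2i+1$, held by $a_i$ alone. Its only predecessor, $x_i$, belongs to player $0$ and can move to $H_1$. So the $1$-attractor of $\{a_i\}$ is $\{a_i\}$. Removing it leaves $x_i$ and $L_i$ from the $i$-th petal.

(3) We claim that the winning region of player $0$ in the left child is
$$W=\bigcup_{j\in T\cup\{i\}}L_j .$$
For each such $j$, the position $b_j$ is absent. Player $0$ can therefore keep the play in $L_j$, where the largest recurring priority is $2$.

Outside $W$, let player $1$ move from $H_1$ to $H_0$, and from $d_j$ to $b_j$ for $j<i$. Within a petal $P_j$ with $j<i$, the play can then only advance towards $b_j$. Both $b_j$ and the markers of index at least $i$ have moves only into the hub. So every play starting outside $W$ reaches the hub. It then stays there and sees only priority $1$. This proves the claim.

In $\widehat G_i(S,T)$, the $0$-attractor of $W$ contains $a_i$, whose moves all lead to $C_i$. It therefore also contains $x_i$. The only other positions with a move into $B=W\cup\{a_i,x_i\}$ are those of $H_1$, and their owner, player $1$, can move to $H_0$ instead. Hence the attractor is exactly $B$. Since $B\ne W$, the right child exists, and removing $B$ leaves $G_{i-1}(S,\emptyset)$. ∎

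A right call erases all the closed loops, but it keeps the markers of the earlier petals. Consequently, every set of markers occurs.

**Lemma 4.2.** *If all stage games are irreducible for a variant, then its run on $F_{n,\ell}$ calls at least $2^k$ distinct subgames.*

*Proof.* We show, by downward induction on $i$, that for every $S\subseteq\{i+1,\dots,k\}$ some game $G_i(S,T)$ is called. For $i=k$, this is the initial call.

Suppose that $i\ge1$ and $G_i(S,T)$ is called. By Lemmas 3.1 and 4.1, so is $\widehat G_i(S,T)$, and then so are
$$G_{i-1}(S\cup\{i\},T\cup\{i\})\quad\text{and}\quad G_{i-1}(S,\emptyset).$$
Every subset of $\{i,\dots,k\}$ has the form $S\cup\{i\}$ or $S$, which completes the induction.

At $i=0$ we obtain a called game for each of the $2^k$ sets $S\subseteq\{1,\dots,k\}$. These games are distinct, because $G_0(S,T)$ contains $x_j$ exactly when $j\in S$. ∎

**Theorem 4.1 (Memoization Worst Case).** *For every $n\ge2$, the Recursive algorithm, with or without memoization, calls at least $2^{\lfloor (n-2)/5\rfloor}=\Omega(2^{n/5})$ distinct subgames of the $n$-position game $F_{n,1}$.*

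*Proof.* No decomposition is used, so every game is irreducible. Apply Lemma 4.2 with $\ell=1$. ∎

## 5 Games Resilient to SCC Decomposition

The same games withstand SCC decomposition without any change.

**Lemma 5.1.** *Every stage game is strongly connected.*

*Proof.* Every position of player $0$ is joined in both directions to every position of $H_1$, and $H_0$ and $H_1$ are nonempty. So all these positions lie in one SCC. Any other position is some $a_j$ or $d_j$. By (∗), it has both a predecessor and a successor owned by player $0$, so it lies in the same SCC. ∎

**Theorem 5.1 (SCC-Decomposition Worst Case).** *The bound $2^{\lfloor (n-2)/5\rfloor}$ of Theorem 4.1 also holds for the Recursive algorithm with SCC decomposition, with or without memoization.*

*Proof.* By Lemma 5.1, all stage games are irreducible. Apply Lemma 4.2 with $\ell=1$. ∎

## 6 Games Resilient to Dominion Decomposition

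We now use the parameter $\ell$.

**Lemma 6.1.** *Every dominion of a stage game of $F_{n,\ell}$ has more than $\ell$ positions.*

*Proof.* Every move joins positions of different owners. A dominion of $\wp$ contains a play, and hence a position $v$ of $\bar\wp$. It must then contain all successors of $v$ as well. By (∗), there are at least $\ell$ of them, and none is $v$ itself. ∎

Together with the previous lemmas, this gives the result for all three techniques at once.

**Theorem 6.1 (Robust Worst Case).** *Let $\ell\ge1$ and $n\ge2\ell$. With any combination of memoization, SCC decomposition, and dominion decomposition with bound at most $\ell$ at each call, the Recursive algorithm calls at least*
$$2^{\lfloor (n-2\ell)/(\ell+4)\rfloor}$$
*distinct subgames of the $n$-position game $F_{n,\ell}$.*

*Proof.* By Lemmas 5.1 and 6.1, all stage games are irreducible. Apply Lemma 4.2. ∎

**Corollary 6.1 (Dominion-Decomposition Worst Case).** *Fix $c>0$. Consider the Recursive algorithm with memoization, SCC decomposition, and dominion decomposition with bound $\lceil c\sqrt m\,\rceil$ on subgames with $m$ positions. On games with $n$ positions, its worst-case number of distinct calls, and hence its worst-case running time, is $\Omega(2^{\sqrt n/c})$.*

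*Proof.* Take $\ell=\lceil c\sqrt n\,\rceil$. This is at least the bound used at any call, and $n\ge2\ell$ for large $n$. The exponent in Theorem 6.1 is at least
$$\frac{n}{\ell+4}-3\;\ge\;\frac{n}{c\sqrt n+5}-3\;\ge\;\frac{\sqrt n}{c}-\frac{5}{c^2}-3. \qquad ∎$$

The algorithm of Jurdziński, Paterson, and Zwick [11] has $c=\sqrt2$, which gives $\Omega(2^{\sqrt{n/2}})$. It runs in time $n^{O(\sqrt n)}$, so for that algorithm our exponent is optimal up to a logarithmic factor. The time bound in [1] is derived from the cost of the brute-force search for dominions. Corollary 6.1 holds even if this search is free.

**Big Step.** The search used by Big Step [14] may return dominions larger than its parameter, so Theorem 6.1 does not cover it. It is suggested in [1] that the search itself takes exponentially many steps. On our games this is easy to prove for ordinary lifting, which we now recall from [10, 14].

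Given an integer $\pi\ge0$, consider the vectors of natural numbers indexed by the odd priorities. Keep those whose entries sum to at most $\pi$ and whose $p$-th entry is at most the number of positions of priority $p$, for each $p$. Order them lexicographically, higher priorities first, and add a greatest element $\top$. Call the resulting chain $M_\pi$.

For $m\ne\top$, let $\mathrm{prog}(m,p)$ be the least vector in $M_\pi$ that is lexicographically at least $m$ on the entries of index at least $p$, and strictly greater there if $p$ is odd. If there is no such vector, or if $m=\top$, let $\mathrm{prog}(m,p)=\top$. Thus $\mathrm{prog}(m,p)\le m$ for even $p$, and $\mathrm{prog}(m,1)$ is the successor of $m$ for $m\neq\top$.

The search for player $0$ maintains a map $\mu$ from positions to $M_\pi$, initially zero. A *lift* at a position $v$ of priority $p$ considers the values $\mathrm{prog}(\mu(w),p)$ over the successors $w$ of $v$. It raises $\mu(v)$ to their minimum if player $0$ owns $v$, and to their maximum otherwise. The search ends when no lift changes $\mu$. By the soundness of progress measures [10], player $0$ then wins every position $v$ with $\mu(v)\ne\top$.

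**Proposition 6.1.** *Let $k\ge1$. On the stage game $\widehat G_k(\emptyset,\emptyset)$ of $F_{5k+2,1}$, this search performs at least $2^{\min\{k,\pi\}}$ lifts, in whatever order they are made.*

*Proof.* Let $U$ consist of $H_1$ and all positions of player $0$. Every priority in $U$ is $1$ or even. Each position of player $0$ has a move into $U$, and each position of $H_1$ has all its moves into $U$. Hence a lift raises $\max_{v\in U}\mu(v)$ by at most one step in $M_\pi$.

Player $1$ wins from $H_1$ by staying in the hub, so this maximum must climb from zero to $\top$. That takes at least $|M_\pi|-1$ lifts. Finally, $M_\pi\setminus\{\top\}$ contains all $0/1$ vectors supported on any fixed $\min\{k,\pi\}$ of the priorities $3,5,\dots,2k+1$. ∎

This game has $n=5k+1$ positions and $q=2k+1$ priorities. Its largest priority is odd, so Big Step begins with the search for player $0$. The game is strongly connected and nothing is stored yet, so neither SCC decomposition nor memoization avoids that search. The parameter $\sqrt[3]{qn^2}$ considered in [1] exceeds $k$. With ordinary lifting, the first search alone therefore takes at least $2^{(n-1)/5}$ steps.
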